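# The Price of Learning the Exploration Rate in Multiclass Bandit Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiclass bandit prediction, a learner is told only whether its predicted label is correct. Banditron handles this feedback by guessing at random with probability γ, and its accuracy depends strongly on γ. We ask whether an online algorithm can match the number of mistakes that Banditron *actually makes* with the best γ in hindsight. For every number of labels K ≥ 3 and every finite grid of rates γ₁ < γ₂ < ⋯, we prove that the optimal competitive ratio is Θ(min{K, 1/γ₂}). The lower bound holds for all algorithms, whatever their running time, and allows any sublinear additive term. It arises because Banditron learns from the feedback on its greedy predictions. For learners that learn only from exploration rounds, with rates at most γ, the ratio is 1 + O(γ^{1/3}) uniformly in K. For independent examples, we also give an efficient parameter-free rule that is within a constant factor of every schedule for collecting training examples by uniform exploration.

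**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Banditron, Exploration Rate, Competitive Analysis, Model Selection, Lower Bounds

## 1. INTRODUCTION

A classifier that receives bandit feedback does not see the correct label after a mistake. To find it, the classifier must sometimes predict a label that it believes to be wrong. Banditron [9] does so with a fixed probability γ. A large γ wastes many rounds, while a small γ makes learning slow and noisy.

The usual choice of γ minimizes an upper bound on the number of mistakes. Valizadegan, Jin and Wang [16] observed that this choice can be far from the best one. They proposed rules that adjust γ according to the observed successes and failures. Their experimental benchmark was Banditron itself, run separately with each rate in a grid, with the best run selected afterwards. Their theorems recover the O(T^{2/3}) bound of Banditron but say nothing about this benchmark.

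We determine how closely the benchmark can be approached. The *price* of a family of learners is the smallest factor by which a single online algorithm must exceed the mistakes of the best member run on its own. With full information, every finite family has price at most 1 [12]. With bandit feedback we prove the following.

- **Banditron.** Every grid γ₁ < γ₂ < ⋯ has price Θ(min{K, 1/γ₂}) (Theorem 2). When γ₂ ≥ 1/K, no algorithm improves by more than a constant factor, in the worst case, on always using the smallest rate. On our hard sequences, every algorithm errs in a constant fraction of the rounds, while one of two Banditrons errs in a fraction O(γ₂ + 1/K).
- **Learning only from exploration.** If the learners discard the feedback on their greedy predictions and have rates at most γ, the price is 1 + O(γ^{1/3}), whatever the number of labels or learners (Theorem 6). This covers a variant of Banditron with the same expected update.
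- **Independent examples.** For any training procedure, a rule that explores about once per mistake is within a constant factor of every exploration schedule, including schedules that know the distribution and the horizon (Theorem 7).

The main contribution is the lower bound in the first item. It uses specially constructed high-dimensional sequences, so it does not contradict the experiments in [16]. Its constant is very small, and we give a separate explicit bound that applies to the grid of [16]. The algorithms for arbitrary sequences are not efficient.

Section 2 discusses earlier work. Section 3 determines the price of tuning Banditron. Section 4 treats learners that are cheap to tune, and Section 5 concludes.

## 2. RELATED WORK

Banditron is due to Kakade et al. [9]. Later algorithms reach √T bounds relative to surrogate losses [5, 17]. Beygelzimer et al. [5] also tune the exploration rate online, so as to match the best value of their upper bound. Learning only from exploration rounds goes back at least to epoch-greedy [10].

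Agarwal et al. [2] study how to compete with the best of several bandit algorithms run on its own. Their master inherits regret bounds under a stability assumption. They also prove an impossibility result, for two specially designed base algorithms and a master that chooses among their suggestions. Feige et al. [6] study competition with general stateful policies, and Marinov and Zimmert [13] prove limits on adapting to the size of a policy class. Our lower bound concerns one standard algorithm with any two prescribed values of its parameter, and an unrestricted master.

In stochastic environments, regret balancing can tune ε-greedy [1] and compete with realized regrets [14]. Those guarantees concern regret, and they grow with the horizon and the number of candidates. Theorem 7 concerns total mistakes and has an absolute constant as its additive term.

Several of our tools are borrowed. Maintaining copies of a learner that guess the missing feedback goes back to Auer and Long [3]. Filmus et al. [7] combine this idea with a per-round minimax argument to show that bandit feedback costs a factor O(K) in worst-case mistake bounds. Theorem 4 adapts their approach, using the duality between information ratios and multiplicative updates [15, 11]. The counting step in Proposition 4 is a compression argument in the style of [8]. Playing an arm until it fails is a classical device [4].

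## 3. THE PRICE OF TUNING BANDITRON

### 3.1 Preliminaries

Let K ≥ 3. A sequence $(x_t,y_t)_{t\le T}$ with $y_t\in\{1,\dots,K\}$ is fixed in advance. In round t, a learner sees $x_t$, plays a label $\tilde y_t$, and observes the indicator $[\tilde y_t=y_t]$. We write $e_k$ for the basis vectors of $\mathbb R^K$. Entropy H, binary entropy h and mutual information I are in nats. For Banditron, the instances are unit vectors of arbitrary dimension and γ ∈ (0, 1/2].

**Algorithm 1** Banditron with rate γ

Start with $W_0=0$. In round t:

1. Compute the *greedy label* $\hat y_t=\arg\max_k (W_{t-1}^\top x_t)_k$, breaking ties toward the smallest index.
2. Draw $\tilde y_t$ from $P_t(k)=(1-\gamma)[k=\hat y_t]+\gamma/K$.
3. Set $W_t=W_{t-1}+x_tu_t^\top$, where $u_t=[\tilde y_t=y_t]\,e_{\tilde y_t}/P_t(\tilde y_t)-e_{\hat y_t}$.

**DEFINITION 1.** *Consider N learners, and let $M_i$ be the number of mistakes of learner i when run on its own. The **price** of this family is the infimum of all c for which some learner, called the master, makes M mistakes with*

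$$\mathrm E[M]\le c\,\min_i \mathrm E[M_i]+o(T)$$

*uniformly over sequences of length T. The master may know T and the code of the learners.*

**THEOREM 2.** *There is an absolute constant $c_0>0$ such that, for all K ≥ 3, N ≥ 2 and $\gamma_1<\dots<\gamma_N$, the Banditrons with these rates satisfy*

$$c_0\min\Big\{K,\frac1{\gamma_2}\Big\}\ \le\ \text{price}\ \le\ \min\Big\{2K,\frac{3}{2\gamma_2}\Big\}.$$

The proof occupies the rest of this section. We write $B_1$ and $B_2$ for the Banditrons with rates γ₁ and γ₂.

### 3.2 Steering Two Banditrons

Call a round a *slip* if $\tilde y_t\ne\hat y_t$. For $B_1$ and $B_2$, slips occur independently with probability at most γ₂. Put $\theta_i=1/(1-\gamma_i+\gamma_i/K)-1$, so that $0<\theta_1<\theta_2$. The update of $B_i$ is

$$u_t=\begin{cases}\theta_i e_{\hat y_t}&\text{if }\hat y_t=y_t=\tilde y_t,\\ -e_{\hat y_t}+(K/\gamma_i)e_{y_t}&\text{if }\hat y_t\ne y_t=\tilde y_t,\\ -e_{\hat y_t}&\text{otherwise.}\end{cases}\tag{1}$$

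The second case is a *lucky guess*. It has probability at most γ₂/K.

**PROPOSITION 1.** *For any real coefficients $(\beta_{ts})_{s<t}$, there are unit vectors $x_t\in\mathbb R^T$ such that, in every run of Banditron, $W_{t-1}^\top x_t$ is a positive multiple of $\sum_{s<t}\beta_{ts}u_s$. The vector $x_t$ depends only on the coefficients of rounds up to t.*

PROOF. Suppose that $x_1,\dots,x_{t-1}$ form a basis for the first t − 1 coordinates. Take v in their span with $\langle x_s,v\rangle=\beta_{ts}$ for all s < t. Add the t-th coordinate vector to v and normalize to obtain $x_t$. Now use $W_{t-1}^\top x_t=\sum_{s<t}\langle x_s,x_t\rangle u_s$. □

We say that round t *reads* the combination $\sum_s\beta_{ts}u_s$. Its coefficients are the same for both Banditrons, but its value may differ.

**Start-up with L ≤ K labels.** Round k ≤ L reads $u_1+\dots+u_{k-1}$ and has a fixed label other than k. Barring lucky guesses, its greedy label is k and $u_k=-e_k$. Thus $e_1,\dots,e_L$ can be used in later combinations. Round L + 1 reads $e_L$ and has label L, so $u_{L+1}=\theta_ie_L$ unless it is a slip.

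For each Banditron, the start-up fails with probability at most 2γ₂. If it succeeds, then for k < L the combination

$$f_k=e_k+\frac{4}{\theta_2-\theta_1}\Big(\frac{\theta_1+\theta_2}{2}\,e_L-u_{L+1}\Big)$$

equals $e_k+2e_L$ for $B_1$ and $e_k-2e_L$ for $B_2$. Reading $f_k$ therefore gives greedy label L to $B_1$ and greedy label k to $B_2$.

**PROPOSITION 2.** *For every K ≥ 3, the price is at least $5/(4+42\gamma_2)$.*

PROOF. Run the start-up with L = 3. Follow it with R rounds that read $f_1$ and have independent uniform labels in {1, 2, 3}. The greedy labels of $B_1$ and $B_2$ are $a_1=3$ and $a_2=1$. Then draw i ∈ {1, 2} uniformly. For each of these R rounds s, append a test round that reads $u_s+(\theta_1/2)e_2$. Its label is $a_i$ if $y_s=a_i$, and 2 otherwise.

After a successful start-up, $B_i$ passes the test unless round s or the test is a slip. Allowing for a failed start-up, it makes at most $4+(2/3+7\gamma_2)R$ mistakes in expectation.

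Any master errs in round s with probability at least 2/3. With probability at least 1/2, its label in that round differs from $a_i$. In that case two values of $y_s$, each of probability 1/3, give the same feedback but require different answers in the test. The master therefore makes at least (2/3 + 1/6)R mistakes in expectation. □

The grid of [16] has γ₂ = 0.01, so its price exceeds 1.13. No algorithm has sublinear regret with respect to its best run.

**Remark I:** A rule that only adjusts $\gamma_t$ within one run of Banditron, as the rules of [16] do, has ratio at least 1/(9γ₂). To see this, let every round after the start-up above read $f_1$ and have label $a_i$. Then $B_i$ makes at most 4 + 3γ₂T mistakes in expectation. The greedy label of the adaptive run is fixed by the first four rounds, so it is wrong with probability at least 1/2. That run makes at least (T − 4)/3 mistakes in expectation.

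### 3.3 The Lower Bound

**THEOREM 3.** *There is an absolute constant C such that the following holds whenever $\mu=\min\{K,1/\gamma_2\}\ge C$. For arbitrarily large T, there is a distribution over an index i ∈ {1, 2} and a sequence of length T under which every learner makes at least T/100 mistakes in expectation, while $B_i$ makes at most CT/μ.*

The idea is as follows. Suppose that Banditron stores a permutation of n labels that is unknown to the master. Testing it costs the master order n mistakes per label. A partly hidden permutation can be stored at a cost of order log n mistakes per label, because the master cannot follow both Banditrons at once. This permutation is not hidden well enough to be tested. It does, however, conceal the greedy labels for a while. During that time we store further permutations, whose values on a constant fraction of the labels are completely hidden, at a constant cost per label.

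**Parameters.** Let m be the largest integer with $5m^{20}\le\mu$, and put

$$n=m^{20},\quad D=\lceil1.1\log_2n\rceil,\quad \tau=\lfloor n/10^5\rfloor,\quad J=\lceil n/100\rceil,\quad L=4n+1 .$$

We take C, and hence m, sufficiently large. Asymptotic notation refers to m → ∞. Note that L ≤ K, γ₂ ≤ 1/n and n ≥ μ/10.

Divide the labels 1, …, 4n into two sets $\mathcal C_1,\mathcal C_2$ of n *classes* each, and a distinct *companion* $\bar k$ for each class k. Pair the classes of $\mathcal C_1$ with those of $\mathcal C_2$. We use two codes of size n.

- The *addresses* are strings in $\{0,1\}^D$ at pairwise Hamming distance at least 5. They can be chosen greedily, since $2^D/(D+1)^4\ge n$.
- The *words* are the strings in $\{1,\dots,m\}^{20}$, each written three times. They have length 60, and two distinct words agree in at most 57 positions.

Draw i ∈ {1, 2} uniformly. A *gadget* uses independent uniform bijections $\pi_l$ from $\mathcal C_l$ to the addresses (l = 1, 2), and $\sigma_1,\dots,\sigma_D$ from $\mathcal C_i$ to the words. It has four stages and reads only its own updates. The statements about greedy labels below assume that Stage 1 succeeds and that each block contains at most two slips.

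**Stage 1 (steering).** Run the start-up with L labels. For each $k\in\mathcal C_2$, add a round that reads $f_k$ and has label $\bar k$. Barring a lucky guess, its update $u^{(k)}$ is $-e_L$ for $B_1$ and $-e_k$ for $B_2$. For a pair $(k_1,k_2)\in\mathcal C_1\times\mathcal C_2$, the combination

$$e_{k_1}-2u^{(k_2)}-2e_L\tag{2}$$

then gives greedy label $k_1$ to $B_1$ and $k_2$ to $B_2$. For each Banditron, this stage fails with probability at most 3γ₂.

**Stage 2 (seeding).** Each pair $(k_1,k_2)$ has a block of 2D rounds that read (2), with two consecutive rounds for each j ≤ D. A fresh fair coin assigns one of the two rounds to $k_1$ and the other to $k_2$. The round assigned to $k\in\mathcal C_l$ has label k if bit j of $\pi_l(k)$ is 1, and label $\bar k$ otherwise.

Let U be the sum of the two updates of $B_i$, and let k be its class in the pair. By (1), on the coordinates in $\mathcal C_i$, the vector $(U+2e_k)/(1+\theta_i)$ equals $e_k$ times bit j of $\pi_i(k)$. The only exception is that a slip may turn a 1 into a 0.

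Hence for each address v there is a combination $A_v$ whose coordinate $k\in\mathcal C_i$ counts the agreements between v and the stored bits of k. Coordinates above L are zero. We make all remaining coordinates negative by subtracting large fixed multiples of the corresponding basis vectors, which is possible because updates are bounded. The class $\pi_i^{-1}(v)$ scores at least D − 2, and every other class in $\mathcal C_i$ scores at most D − 3. So reading $A_v$ gives $B_i$ the greedy label $\pi_i^{-1}(v)$.

**Stage 3 (copying).** For each d ≤ D and each address v, in a fixed order, there is a block of 60m rounds that read $A_v$. They are indexed by (j, s), with j ≤ 60 and s ≤ m. Let $k=\pi_i^{-1}(v)$. Round (j, s) has label $\bar k$ if symbol j of $\sigma_d(k)$ is s, and label k otherwise.

Let $U_{djs}$ be the sum of the updates in round (j, s) of the n blocks for d. For a word w, put

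$$V_{d,w}=\frac1{1+\theta_i}\sum_{j=1}^{60}\Big(\theta_i\sum_{k\in\mathcal C_i}e_k-U_{djw_j}\Big).$$

By (1), coordinate $k\in\mathcal C_i$ counts the rounds $(j,w_j)$ in the block of k that had label $\bar k$ or were slips. This count is 60 for $k=\sigma_d^{-1}(w)$ and at most 57 + 2 for every other k. All coordinates outside $\mathcal C_i$ are nonpositive.

**Stage 4 (testing).** For each d and each word w, there are τ rounds that read $V_{d,w}$ and have label $\sigma_d^{-1}(w)$. The greedy label of $B_i$ is correct in all of them. These Dnτ tests make up at least half of the gadget.

The full sequence consists of R gadgets, which share i and are otherwise independent. Stages 1 and 2 of all gadgets come first, followed by Stages 3 and 4 of each gadget in turn. The coefficients in Stages 1 and 2 are deterministic, and the later coefficients depend only on i. In particular, the instances reveal nothing about the bijections.

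**PROPOSITION 3.** *In expectation, $B_i$ errs in a fraction O(1/n) of the rounds.*

PROOF. A gadget has (D + 1)n blocks, each of at most 60m rounds. The probability that Stage 1 fails or that some block contains three slips is at most

$$3/n+(D+1)n\,(60m/n)^3\le4/n.$$

Outside this event, the greedy label is wrong at most (5n + 2) + 2nD + 60nD ≤ 63nD times. Every other mistake is a slip. The expected fraction of mistakes is thus at most 63/τ + 5/n. □

Now fix any master and one gadget. A class $k\in\mathcal C_i$ is *hit* if the master plays k or $\bar k$ in a Stage 3 round that reads $A_{\pi_i(k)}$. Let Z be the set of classes in $\mathcal C_i$ that are never hit.

**PROPOSITION 4.** $\mathrm E|Z|\ge n/20$.

PROOF. Call a Stage 2 round *exposed* if it is assigned to a class k and the master plays k or $\bar k$. In a round that is not exposed, the feedback is negative whatever the stored bit is.

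In each group of two rounds, the master's play in the first round is independent of the assigning coin. That round is therefore exposed with probability at most 1/2. Since i is independent of Stage 2, a class of $\mathcal C_i$ has on average at most $3D/4\le0.83\log_2n$ exposed rounds. Call a class of $\mathcal C_i$ *shielded* if it has at most $0.9\log_2n$. By Markov's inequality, the expected number of shielded classes is at least 0.07n.

We show that, with probability 1 − o(1), fewer than J shielded classes are hit. Condition on all randomness except $\pi_i$, including i and the master's coins. Suppose that every class in a set S of J shielded classes is hit. Then $\pi_i$ is determined by four items:

1. the set S;
2. the values of $\pi_i$ outside S;
3. the exposed bits of the classes in S, in order of exposure, padded to length $\lfloor0.9J\log_2n\rfloor$;
4. the set of J rounds in which the classes of S are first hit.

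Indeed, these items let us replay the interaction. In Stage 2, items 2 and 3 supply every bit of $\pi_i$ that affects the feedback. In Stage 3, the feedback is negative unless the round is a hit. Suppose that the master plays k or $\bar k$ in a round that reads $A_v$. If k is outside S or was hit earlier, we already know $\pi_i(k)$. Otherwise the round is a hit exactly when it appears in item 4, and then we learn that $\pi_i(k)=v$. The feedback in a hit is determined by the relevant $\sigma_d$, which is fixed. At the end of Stage 3 we know all of $\pi_i$.

Stage 3 has Q = 60mnD rounds, and item 2 has n!/J! possible values. Dividing the number of descriptions by n!, the probability in question is at most

$$\binom nJ\binom QJ\frac{n^{0.9J}}{J!}\le\Big(\frac{en}J\cdot\frac{eQ}J\cdot\frac{en^{0.9}}J\Big)^J=\big(O(D/m)\big)^J=o(1),$$

where we used $n^{0.1}=m^2$. Hence $\mathrm E|Z|\ge0.07n-J-o(n)\ge n/20$. □

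PROOF OF THEOREM 3. Fix a gadget and an index d, and condition on all randomness except $\sigma_d$. Before the tests for d, the interaction consults $\sigma_d(k)$ only when k is hit. So, given that interaction and the values of $\sigma_d$ outside Z, the restriction of $\sigma_d$ to Z is a uniform bijection onto the remaining words.

Suppose that |Z| ≥ 2J. Call one of the nτ tests for d a *discovery* if, in that test, the master correctly predicts a class of Z for the first time among these tests. The positions of the first J discoveries determine all the feedback up to the last of them. They therefore determine J equations $\sigma_d(k)=w$ with distinct k ∈ Z. These equations all hold with probability at most $J^{-J}$. The probability of J discoveries is thus at most

$$\binom{n\tau}{J}J^{-J}\le\big(en\tau/J^2\big)^J\le(e/10)^J.$$

It follows that the expected number of classes of Z that are never predicted correctly in these tests is at least $\mathrm E|Z|-2J-o(n)\ge n/50$. Each such class causes τ mistakes. Summing over d and the gadgets, the master errs in expectation on at least 1/50 of the tests, and so on at least 1/100 of all rounds. Proposition 3 gives the bound for $B_i$, and R is arbitrary. □

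### 3.4 The Upper Bound

The master maintains weighted *clones* of the learners, each of which guesses the feedback that its learner would have received. Let $p_k$ be the total weight of the clones that predict k. Below, k ranges over the labels with $p_k>0$.

Let z = z(k, y) be a function of the clone's label k and the true label y. A *move* consists of a label a and two strictly positive distributions Q(k, z | o), one for each value of the feedback o = [y = a].

**PROPOSITION 5.** *Let α, c, λ > 0. Suppose that for every joint law of (k, y) there is a label a with*

$$\alpha\Pr(y\ne a)+\lambda\big(H(k,z\mid o)-H(k)\big)\le c\Pr(y\ne k).\tag{3}$$

*Then for every probability vector p and every δ > 0, there is a finitely supported random move such that, for all fixed k and y,*

$$\mathrm E\Big[\alpha[a\ne y]+\lambda\ln\frac{p_k}{Q(k,z\mid o)}\Big]\le c\,[k\ne y]+\delta.\tag{4}$$

PROOF. Consider the game in which an opponent chooses (k, y), and the payoff is the quantity inside the expectation minus c[k ≠ y]. Against a mixed strategy of the opponent, take a from (3) and let Q approach the conditional law of (k, z) given o. Since $\mathrm E\ln p_k\le-H(k)$, the limiting expected payoff is at most 0. The opponent has finitely many pure strategies, so the minimax theorem gives (4). □

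The move can be taken to have rational entries, so it can be found by enumeration.

**PROPOSITION 6.** *Condition (3) holds with z = [k ≠ y], α = 1, c = 2K and λ = (K − 1)/ln(K − 1).*

PROOF. Let q = Pr(z = 1) and Δ = H(k, z | o) − H(k). We have

$$\Delta=H(z\mid k)-I(o;k,z)\qquad\text{and}\qquad\Delta\le H(z\mid k,o).$$

If q = 1, then Δ ≤ 0 and the claim is clear. Otherwise choose a to maximize Pr(k = a | z = 0), and write this maximum as 1 − s. Then s ≤ 1 − 1/K and Pr(y ≠ a) ≤ q + (1 − q)s. Note also that λ ln 2 ≤ K − 1.

Suppose that s < q. Then Pr(y ≠ a) ≤ 2q. Since k determines z when o = 1, we get Δ ≤ 2q ln 2. The left side of (3) is at most 2Kq.

Suppose that s ≥ q. Since $I(o;k,z)\ge I(o;k\mid z)\ge(1-q)h(s)$, the left side of (3) is at most

$$F(s)=q+(1-q)s+\lambda\big(h(q)-(1-q)h(s)\big).$$

This function is convex, so it suffices to check the endpoints of [q, 1 − 1/K]. First, F(q) ≤ 2q + λq ln 2 ≤ 2Kq. Second, the tangent bound h(q) ≤ h(1/K) + (q − 1/K) ln(K − 1) gives

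$$F(1-1/K)\le q\Big(\frac1K+K-1+\lambda h(1/K)\Big)=q\Big(K+\lambda\ln\frac K{K-1}\Big)\le2Kq.\qquad\square$$

**Algorithm 2** The master

Draw the random seeds of the N learners. Start with one clone of each, of weight 1/N. In round t:

1. Compute the predictions of the clones and the vector p.
2. Draw a move (a, Q) satisfying (4) with $\delta=2^{-t}$. Play a and observe o.
3. Replace each clone, with weight ω and prediction k, by two clones indexed by z ∈ {0, 1}. Clone z is told that it erred if and only if z = 1, and has weight $\omega\,Q(k,z\mid o)/p_k$.

**THEOREM 4.** *With the parameters of Proposition 6, for any N learners and any sequence, Algorithm 2 satisfies*

$$\mathrm E[M]\le2K\min_i\mathrm E[M_i]+(K-1)\log_{K-1}N+1.$$

PROOF. The total weight remains 1. One clone of learner i always guesses its feedback correctly, and it reproduces the standalone run. Let $\omega_t$ be its weight after round t. For this clone, the logarithm in (4) equals $\ln(\omega_{t-1}/\omega_t)$. Sum (4) over t, and use $\omega_0=1/N$ and $\omega_T\le1$. □

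PROOF OF THEOREM 2. Theorem 4 gives the upper bound 2K. A Banditron with rate at least γ₂ makes at least 2γ₂T/3 mistakes in expectation, so simply running $B_1$ achieves the ratio 3/(2γ₂). If μ ≥ C, Theorem 3 shows that the price is at least μ/(100C). If μ < C, uniformly random labels show that it is at least 1 ≥ μ/C. □

## 4. LEARNERS THAT ARE CHEAP TO TUNE

### 4.1 Arbitrary Sequences

The lower bound stores information through the feedback on greedy predictions. We now show that the growth of the price disappears when this feedback is not used.

**DEFINITION 5.** *A learner is **exploration-trained** with rate γ if in each round, independently with probability γ, it plays a uniform label and records the feedback. Otherwise it plays a greedy label and discards the feedback. The greedy label may depend on the instances so far, a private seed, and the times, guesses and feedback of earlier explorations.*

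For example, replace the update in Algorithm 1 by $(K/\gamma)(e_{y_t}-e_{\hat y_t})$ after a successful exploration, and by zero otherwise. The resulting learner is exploration-trained. Its expected update is $e_{y_t}-e_{\hat y_t}$, the same as that of Banditron.

**PROPOSITION 7.** *For 0 < η < 1/16, condition (3) holds with z constant, α = 1 − 16η, c = 1 and $\lambda=K/(\eta^2\ln(1+K))$.*

PROOF. Write q = Pr(y ≠ k), $\nu_b=\Pr(y=b)$ and $I_b=I(k;[y=b])$. We need a label a with $\alpha(1-\nu_a)\le q+\lambda I_a$. We may assume that $I_b<1/\lambda$ for all b, since otherwise a = b works. Let a maximize $\nu_a$.

Suppose that $\nu_a>7/8$. We have

$$1-\nu_a-q\le\Pr(k\ne a,\,y\ne a)-\Pr(k\ne a,\,y=a).$$

If the right side is positive, then Pr(y ≠ a | k ≠ a) > 1/2, whereas Pr(y ≠ a) < 1/8. Pinsker's inequality then gives $I_a\ge2(3/8)^2\Pr(k\ne a)$. In either case $1-\nu_a\le q+4I_a$, which suffices because λ ≥ 4.

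Suppose that $\nu_a\le7/8$. Put $r_b=\Pr(k=b)$ and $w_b=\Pr(k=y=b)$. Keep only the term k = b of $I_b$ and apply the variational formula for relative entropy. For s > 0 this gives

$$I_b\ge sw_b-r_b\ln\big(1+\nu_b(e^s-1)\big)\ge s\,(w_b-r_b\nu_be^s).$$

Taking $e^s=1+\eta/\nu_b$ yields

$$w_b\le r_b(\nu_b+\eta)+\frac{\phi(\nu_b)}{\lambda},\qquad \phi(\nu)=\frac1{\ln(1+\eta/\nu)}=\frac1\eta\int_0^1\nu^{1-t}(\nu+\eta)^t\,dt.$$

This also holds when $\nu_b=0$, with φ(0) = 0. The integral shows that φ is concave. Summing over b, and using ln(1 + ηK) ≥ η ln(1 + K), we obtain

$$1-q\le\nu_a+\eta+\frac K{\lambda\ln(1+\eta K)}\le\nu_a+2\eta.$$

Hence $1-\nu_a\le q+2\eta\le q+16\eta(1-\nu_a)$. □

**THEOREM 6.** *Consider N exploration-trained learners with rates at most γ. If $\gamma\le\gamma_0=38^{-3}$, there is a master that satisfies, on every sequence,*

$$\mathrm E[M]\le(1+38\gamma^{1/3})\min_i\mathrm E[M_i]+O\big(1+\gamma^{-2/3}K\log_KN\big).$$

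*For every γ ≤ 1, the price is at most $1+C'\gamma^{1/3}$, where C′ is an absolute constant.*

PROOF. Let $\eta=\gamma^{1/3}$. Run Algorithm 2 with the parameters of Proposition 7, using the greedy label of each clone as its prediction. Change Step 3 as follows.

First multiply each weight by $Q(k\mid o)/p_k$. Then, for each learner, draw whether it explores in this round and which label it guesses. If it explores and the master was correct, the true label is known, so give its clones the true feedback. If it explores and the master was wrong, split each of its clones in two. The clone that records success receives a fraction 1/K of the weight, and the clone that records failure receives the rest.

The total weight remains 1, and one clone of learner i has the law of the standalone run. A uniform guess succeeds with probability 1/K. Splitting therefore reduces the log-weight of this clone by $\gamma_ih(1/K)\mathrm E[M]$ in total expectation. Let $G_i$ count the rounds in which its greedy label is wrong. Summing (4) gives

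$$\big(1-16\eta-\lambda\gamma h(1/K)\big)\mathrm E[M]\le\mathrm E[G_i]+\lambda\ln N+1.$$

Since Kh(1/K) ≤ 1 + ln K ≤ 2 ln(1 + K), we have λγh(1/K) ≤ 2η. Also $\mathrm E[M_i]\ge(1-\gamma)\mathrm E[G_i]$. The first claim follows from

$$(1-18\eta)(1-\gamma)\ge1-19\eta\ge\frac1{1+38\eta}.$$

If γ > γ₀, apply the first claim to the learners with rates at most γ₀, if there are any. Each remaining learner makes at least 2γ₀T/3 mistakes in expectation. The price is then at most the constant 3/(2γ₀). □

**Remark II:** Theorem 6 compares a master with the members of its own family. It does not say that discarding feedback produces a better learner. On the sequences of Theorem 3, every fixed learner does much worse than the better Banditron.

### 4.2 Independent Examples

Suppose now that the examples are independent and identically distributed. An exploration plays a uniform label and reveals the example if it succeeds. An arbitrary training procedure turns the first n revealed examples into a classifier $g_n$, with error probability $\varepsilon_n$. We do not assume that $\varepsilon_n$ decreases.

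A *schedule* decides before each round whether to explore or to play one of the classifiers trained so far. It may use the past, the horizon and the distribution. Every rule that sets $\gamma_t$ from past feedback gives such a schedule. A *run* of a classifier means playing it until it makes a mistake.

**Algorithm 3** Exploration paced by mistakes

Give $g_0$ three runs. Then repeat the following phase.

1. Explore for one round. On success, train the next classifier and give it three runs.
2. Select the classifier with the smallest ratio of mistakes to rounds played, and give it one run.

**THEOREM 7.** *For every distribution, training procedure and horizon, and every schedule making M′ mistakes, Algorithm 3 satisfies $\mathrm E[M]\le39\,\mathrm E[M']+6$.*

PROOF. An exploration succeeds with probability 1/K whatever the example is. We may therefore draw $g_0,g_1,\dots$ in advance, independently of the success indicators. Let $n^*$ minimize $Kn+T\varepsilon_n$, and put $\Phi=\mathrm E[Kn^*+T\varepsilon_{n^*}]$.

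*The schedule.* Suppose that it explores X times and succeeds Y times, so that E[X] = K E[Y]. Let Σ be the sum, over its other rounds, of the error probability of the classifier played. Then $T\min_{n\le Y}\varepsilon_n\le X+\Sigma$. Since E[M′] = (1 − 1/K)E[X] + E[Σ], we obtain

$$\Phi\le2\mathrm E[X]+\mathrm E[\Sigma]\le3\mathrm E[M'].$$

*The algorithm.* Let P be the number of phases it begins. A phase has at most two mistakes, plus three if its exploration succeeds. Hence E[M] ≤ 3 + 3E[P]. Let $P^*$ be the number of phases needed for $n^*$ successes, so that $\mathrm E[P^*]=K\,\mathrm E[n^*]$.

Given the classifiers, draw in advance the run lengths of $g_{n^*}$, which are independent geometric variables. Let $S_j$ be the sum of the first j of them, and put $\rho=\sup_{j\ge3}j/S_j$, with ρ = 0 if $\varepsilon_{n^*}=0$.

After phase $P^*$, every classifier selected in Step 2 has ratio at most ρ. Consider the last such selection of a given classifier. By then, because of its three initial runs, it has made at least as many mistakes as the number of times it is selected. That number is therefore at most ρ times the number of rounds it has played. Summing over the classifiers gives $P\le P^*+\rho T+1$.

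It remains to bound ρ. Condition on the classifiers and write $\varepsilon=\varepsilon_{n^*}$. From $\Pr(S_3=s)=\binom{s-1}2\varepsilon^3(1-\varepsilon)^{s-3}$ we get

$$\mathrm E[S_3^{-2}]\le\mathrm E\Big[\frac1{(S_3-1)(S_3-2)}\Big]=\frac{\varepsilon^2}2.$$

The averages $S_j/j$ form a reverse martingale, so their reciprocals form a nonnegative reverse submartingale. Doob's inequality gives $\mathrm E[\rho^2]\le4\,\mathrm E[(3/S_3)^2]\le18\varepsilon^2$. Thus $\mathrm E[P]\le3\sqrt2\,\Phi+1$, and

$$\mathrm E[M]\le9\sqrt2\,\Phi+6\le27\sqrt2\,\mathrm E[M']+6\le39\,\mathrm E[M']+6.\qquad\square$$

## 5. CONCLUSION

We have determined, up to a constant factor, how closely an online algorithm can match Banditron with its best exploration rate. The factor is Θ(min{K, 1/γ₂}), and two candidate rates already force it. For learners trained only on exploration rounds, the factor is bounded and tends to one with the rates. On independent examples, a simple rule driven by the observed mistakes is within a constant factor of every schedule. Two questions remain open: whether an efficient master can achieve the ratio O(K) for Banditron, and how the price changes when the dimension is fixed.
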